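# A subgradient method for quasiconvex multiobjective optimization under a trade-off condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a two-loop subgradient method for minimizing finitely many locally Lipschitz quasiconvex functions over a closed convex subset of a Hilbert space. The method depends on a sequence of tolerances, called a gauge, which may decrease as fast as one wishes. Its outer iterates converge strongly to a Pareto optimal point whenever one Pareto optimal point has trade-offs controlled by the gauge. A properly efficient point is enough for this, and for semialgebraic problems in $\mathbb R^n$ any Pareto optimal point is enough. For at least three variables and two objectives we prove a converse: a single method, deterministic or randomized, can cover a family of gauges only if the family has a common eventual lower bound. Thus the mere existence of a Pareto optimal point is not sufficient for any method using local information, even for convex Lipschitz objectives.

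**Keywords** Pareto optimality · Multiobjective optimization · Subgradient method · Quasiconvexity · Proper efficiency

## 1 Introduction

A multiobjective problem asks for a compromise among several criteria. A feasible point is *Pareto optimal* if no criterion can be improved without worsening another, and *weakly Pareto optimal* if the criteria cannot all be improved at once. The first notion is harder to reach by an iterative process, since a limit of Pareto optimal points need not be Pareto optimal.

Da Cruz Neto, Da Silva, Ferreira and Lopes [7] introduced a subgradient method for $F:\mathbb R^n\to\mathbb R^m$ with Lipschitz quasiconvex components whose local minimizers are global. Their method stops if it meets a Pareto optimal point. Otherwise it converges to one [7, Theorem 4.5], provided that

$$\text{for every sequence }\{z^k\}\text{ of non-Pareto points there is }z\text{ with }F(z)\le F(z^k)\text{ for all }k. \tag{1.1}$$

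This condition already fails for $F(x)=(|x|,|x-1|)$. The method was carried over to Riemannian manifolds in [4] and to constrained problems in [19]. For convex problems, the subgradient method of [3] has weakly Pareto optimal limits. For nonsmooth quasiconvex problems, the proximal methods of [1, 16] have Pareto critical or weakly Pareto optimal limits. They assume *completeness*: every nonincreasing sequence of values of $F$, starting at the initial value, is bounded below by a value of $F$.

Our purpose is to determine how far (1.1) can be weakened while keeping a Pareto optimal limit. We replace it by a condition on the trade-offs at one unknown solution, called $\sigma$-efficiency, where the gauge $\sigma$ is chosen by the user. For locally Lipschitz quasiconvex objectives, we give a new method that converges to a $\sigma$-efficient point whenever there is one (Theorem 4.5). It needs no Lipschitz constant, bounded level set or test for Pareto optimality, and it allows nonglobal local minimizers. We then characterize, for $n\ge3$ and $m\ge2$, the families of gauges that a single method can handle (Theorem 5.1). We know of no earlier result of either kind. The closest negative result that we know is [18], which concerns finitely many steps of zero-respecting methods for simple bilevel problems.

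Section 2 states the problem and studies $\sigma$-efficiency. The algorithm is given in Sect. 3 and analyzed in Sect. 4. Section 5 contains the converse, and Sect. 6 discusses limitations.

## 2 Basic assumptions and properties

Let $H\ne\{0\}$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the projection onto $C$. Inequalities between vectors are componentwise, $e$ is a vector of ones, and $t_+=\max\{t,0\}$. We consider the problem

$$\min_{x\in C}F(x),\qquad F=(f_1,\dots,f_m). \tag{2.1}$$

Its Pareto optimal set $S^*$ consists of the points $x\in C$ for which no $y\in C$ satisfies $F(y)\le F(x)$ and $F(y)\neq F(x)$. The following assumption is in force throughout.

**Assumption 2.1** *Each $f_i$ is real-valued, quasiconvex and locally Lipschitz on an open convex set $D\supset C$.*

The level sets of $f_i$ in $C$ are closed and convex. Hence $f_i$ is weakly lower semicontinuous on $C$ and bounded below on bounded subsets of $C$.

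**Definition 2.2** A *unit subgradient* of $f_i$ at $z$ is a unit vector $g$ such that $\langle g,y-z\rangle\le0$ for all $y\in D$ with $f_i(y)<f_i(z)$.

Such a vector exists by separation, because the strict level set is open and convex and does not contain $z$. Normalizing a nonzero Fenchel, Plastria or Gutiérrez subgradient (see [7]) produces one. At a minimizer of $f_i$, every unit vector qualifies.

**Definition 2.3** A *gauge* is a sequence $\sigma=\{\sigma_j\}_{j\ge1}$ with $0<\sigma_{j+1}\le\sigma_j/2$. Given $\sigma$, a point $y\in C$ *$j$-improves* a vector $b\in\mathbb R^m$ if

$$\|y\|<j,\qquad \max_i\,(f_i(y)-b_i)<\sigma_j,\qquad \min_i\,(f_i(y)-b_i)<-1/j. \tag{2.2}$$

A point $x\in C$ is *$\sigma$-efficient* if there are only finitely many $j$ for which some point of $C$ $j$-improves $F(x)$. The set of these points is denoted by $S_\sigma$.

In words, for large $j$, a gain of more than $1/j$ within the ball of radius $j$ must cost at least $\sigma_j$ in another objective. Clearly,

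$$\tau_j\le\sigma_j\ \text{ for all large }j\quad\Longrightarrow\quad S_\sigma\subset S_\tau. \tag{2.3}$$

The notion is in the spirit of strict efficiency [2], and it relaxes Geoffrion's proper efficiency [8]. Recall that $x\in S^*$ is *properly efficient* if there is $M>0$ such that, whenever $y\in C$ and $f_i(y)<f_i(x)$, some index $l$ satisfies $f_i(x)-f_i(y)\le M(f_l(y)-f_l(x))$.

**Proposition 2.4** *For every gauge $\sigma$ the following statements hold:*

(i) *$S_\sigma\subset S^*$;*

(ii) *every properly efficient point belongs to $S_\sigma$;*

(iii) *if $K=\{x\in C:F(x)\le F(\bar x)+\epsilon e\}$ is bounded for some $\bar x\in C$ and $\epsilon>0$, then $S_\sigma\ne\emptyset$. If $H=\mathbb R^n$, boundedness for $\epsilon=0$ suffices.*

*Proof* (i) If $F(y)\le F(x)$ and $F(y)\ne F(x)$, then $y$ $j$-improves $F(x)$ for all large $j$.

(ii) If $x$ is properly efficient and $y$ $j$-improves $F(x)$, then $1/j<M\sigma_j$. This holds for only finitely many $j$.

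(iii) The set $K$ is weakly compact. Put
$$\phi=\max_i\,(f_i-f_i(\bar x)),\qquad c=\sum_if_i(\bar x)-\min_K\sum_if_i,$$
and take $M>2c/\epsilon$. The weakly lower semicontinuous function $\psi=\sum_if_i+M\phi_+$ has a minimizer $x$ on $K$. From $\psi(x)\le\psi(\bar x)$ we get $\phi(x)\le c/M<\epsilon/2$. If $\sigma_j\le\epsilon/2$ and $y$ $j$-improves $F(x)$, then $y\in K$ and
$$0\le\psi(y)-\psi(x)<(m+M)\sigma_j-1/j.$$
This fails for large $j$, so $x\in S_\sigma$.

Now let $H=\mathbb R^n$ and suppose that $\{x\in C:\phi(x)\le0\}$ is bounded. For large $R$, the function $\phi$ is positive on the compact set $\{x\in C:\|x-\bar x\|=R\}$, so it exceeds some $\epsilon>0$ there. The corresponding convex set $K$ contains $\bar x$ and misses that sphere. Hence it is bounded. □

In finite dimension, gauges account for the whole Pareto optimal set.

**Proposition 2.5** *Let $H=\mathbb R^n$. Every $x\in S^*$ is $\sigma$-efficient for some gauge $\sigma$. If $C$ and $F|_C$ are semialgebraic, then $S_\sigma=S^*$ for every gauge $\sigma$.*

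*Proof* For $x\in S^*$ and real $t\ge1$, let
$$\mu(t)=\inf\Big\{\max_i\,(f_i(y)-f_i(x)):\ y\in C,\ \|y\|\le t,\ \min_i\,(f_i(y)-f_i(x))\le-1/t\Big\},$$
with $\inf\emptyset=+\infty$. Compactness and Pareto optimality give $\mu(t)>0$. If $\sigma_j\le\mu(j)$, no point $j$-improves $F(x)$. Since there is a gauge below any positive sequence, the first assertion follows.

For semialgebraic data, $1/\min\{1,\mu\}$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of $t$ [5, Sect. 2.6]. Thus there is $p$ such that $\mu(j)\ge j^{-p}\ge2^{1-j}\sigma_1\ge\sigma_j$ for all large $j$. □

*Example 1* Let $F(x)=(\|x\|-x_2,\ x_1)$ on $\mathbb R^2$. If $f_1(x)>0$ and $r>0$, then $x$ is strictly dominated by $(x_1-r,w)$ for large $w$. It follows that $S^*=\{0\}\times[0,\infty)$, that (1.1) fails, and that completeness fails from every starting point outside $S^*$. No point is properly efficient, because $F(-1,w)\to(0,-1)$ as $w\to\infty$. Nevertheless, $S_\sigma=S^*$ for every gauge, by Proposition 2.5.

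## 3 The algorithm

We first explain why the iteration of [7] has to be changed. For subgradients $s_i^k$ of norm one it reads $x^{k+1}=x^k-\alpha_k\sum_i\lambda_{i,k}s_i^k$. Here $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, and the convex weights $\lambda_{i,k}$ are bounded away from zero but otherwise arbitrary.

*Example 2* Let $f_1$ and $f_2$ be the distances to $(1,0)$ and $(-1,0)$ in $\mathbb R^2$, so that $S^*=[-1,1]\times\{0\}$. Take $x^0=(0,1/2)$ and $0<\alpha_k\le1/4$, and use the gradients as subgradients. In the region $|x_1|\le1/2$, $0<x_2\le1/2$, a step multiplies $x_2$ by a factor in $[1/2,1]$. With weights $(2/3,1/3)$ it increases $x_1$ by at most $\alpha_k$ and by at least $\alpha_k(\sqrt2-1)/3$.

Use these weights until $x_1>1/4$, then exchange them until $x_1<-1/4$, and so on. The iterates stay in the region, so none is Pareto optimal, and they do not converge.

Our method treats the norm as an extra objective. Put
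$$f_0(x)=\|x\|,\qquad G=(f_0,f_1,\dots,f_m),$$
and fix a gauge $\sigma$. We say that $u=(u_0,\dots,u_m)\in\mathbb R^{m+1}$ *fails test $j$ on* a set $Y\subset C$ if either $\max_iu_i>j$ or some $y\in Y$ $j$-improves $(u_1,\dots,u_m)$.

To break ties consistently, fix an enumeration $\{(i_p,r_p)\}_{p\ge1}$ of $\{0,\dots,m\}\times\mathbb Q$ and set

$$\zeta(u)=\sum_{p\,:\ u_{i_p}>r_p}3^{-p}\in[0,1/2]. \tag{3.1}$$

**Algorithm**

1. **Initialization.** Choose $x^0\in C$ and set $k=1$.

2. **Subgradient step.** Start with $X_k=\{x^0\}$. For each target $c\in(k^{-1}\mathbb Z\cap[-k,k])^{m+1}$, set $z^0=x^0$ and do the following for $t=0,\dots,k^5-1$.

   (a) If $G(z^t)\le c$, add $z^t$ to $X_k$ and pass to the next target.

   (b) Otherwise, choose $i\in\{0,\dots,m\}$ with $f_i(z^t)>c_i$ and a unit subgradient $g^t$ of $f_i$ at $z^t$. Put
   $$z^{t+1}=P_C\big(z^t-k^{-2}g^t\big). \tag{3.2}$$

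3. **Selection step.** With $\max\emptyset=0$, define
   $$\nu_k(u)=\max\{j\le k: u\text{ fails test }j\text{ on }X_k\},\qquad \Phi_k=\nu_k+\zeta.$$
   Take
   $$x^k\in\arg\min_{z\in X_k}\Phi_k\big(G(z)-\tfrac2ke\big). \tag{3.3}$$
   Increase $k$ by one and return to Step 2.

**Remark 3.1** Step (3.2) is a switching subgradient step in the manner of Polyak [17]; see [6] for quasiconvex feasibility problems. Approximating a Pareto front through a grid of feasibility problems is an idea of Papadimitriou and Yannakakis [15]. The function $\zeta$ is a variant of Morton's ordering [11]. Preferring the first hypothesis not yet refuted, as $\nu_k$ does, follows Gold's identification in the limit [9].

**Proposition 3.2** *The function $\zeta$ is nondecreasing, lower semicontinuous and injective. Iteration $k$ of the algorithm is well defined and uses at most $(2k^2+1)^{m+1}k^5$ evaluations of $F$ and of a unit subgradient, whatever the dimension of $H$.*

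*Proof* The series (3.1) converges uniformly, and its terms are positive multiples of indicators of the open sets $\{u:u_{i_p}>r_p\}$. This gives the first two properties. If $u\ne v$, there is a first index $p$ at which their indicators differ. Since $\sum_{l>p}3^{-l}<3^{-p}$, we have $\zeta(u)\ne\zeta(v)$, and this index decides which value is smaller. So (3.3) is a finite computation over a nonempty finite set. The bound on evaluations is read off Step 2. □

## 4 Convergence analysis

The following condition takes the place of (1.1).

**Assumption 4.1** *Problem (2.1) has a $\sigma$-efficient point.*

We begin with three facts that do not require it. The first rests on the ball argument that is standard for quasiconvex subgradient methods (see [10, 13]).

**Proposition 4.2** *For every $x\in C$ and all sufficiently large $k$, there is $z\in X_k$ with $G(z)\le G(x)+\frac2ke$.*

*Proof* Write $\alpha=k^{-2}$. By local Lipschitz continuity, for large $k$ we have

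$$y\in D\ \text{ and }\ G(y)\le G(x)+\tfrac1ke\qquad\text{whenever }\|y-x\|\le\alpha. \tag{4.1}$$

For large $k$ we also have $\|x^0-x\|^2<k$, and some target $c$ satisfies $G(x)+\frac1ke\le c\le G(x)+\frac2ke$. Consider the run for this target.

If (b) is executed at $z^t$, then $f_i(x+\alpha g^t)\le c_i<f_i(z^t)$. Definition 2.2 gives $\langle g^t,z^t-x\rangle\ge\alpha$. As $P_C$ is nonexpansive,
$$\|z^{t+1}-x\|^2\le\|z^t-x\|^2-2\alpha\langle g^t,z^t-x\rangle+\alpha^2\le\|z^t-x\|^2-k^{-4}.$$
This cannot happen $k^5$ times, because $\|x^0-x\|^2<k$. Hence the run ends in (a). □

Now define, with $\sup\emptyset=0$,
$$\nu(u)=\sup\{j:u\text{ fails test }j\text{ on }C\}\in\{0,1,\dots,\infty\},\qquad\Phi=\nu+\zeta.$$

**Proposition 4.3** *The functions $\Phi_k$ and $\Phi$ are nondecreasing, and $\Phi_k\le\Phi$. The function $\Phi$ is injective on the set where it is finite. For $x\in C$, we have $\Phi(G(x))<\infty$ if and only if $x\in S_\sigma$.*

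*Proof* A failed test remains failed when $u$ is increased or $Y$ is enlarged. Together with Proposition 3.2, this proves the first sentence. A finite value $\Phi(u)$ has fractional part $\zeta(u)$, which determines $u$. The last assertion is Definition 2.3, because $\max_{0\le i\le m}f_i(x)>j$ holds for only finitely many $j$. □

**Proposition 4.4** *If $k_l\to\infty$ and $v^l\to u$, then $\Phi(u)\le\liminf_l\Phi_{k_l}(v^l)$.*

*Proof* Suppose that $u$ fails test $j$ on $C$. We claim that $v^l$ fails test $j$ on $X_{k_l}$ for all large $l$. This is clear if $\max_iu_i>j$. Otherwise some $y\in C$ $j$-improves $(u_1,\dots,u_m)$. For large $l$, Proposition 4.2 provides $y^l\in X_{k_l}$ with $G(y^l)\le G(y)+2e/k_l$. The inequalities in (2.2) are strict, so $y^l$ $j$-improves $(v^l_1,\dots,v^l_m)$ for large $l$.

The claim gives $\nu(u)\le\liminf_l\nu_{k_l}(v^l)$. Lower semicontinuity of $\zeta$ completes the proof. □

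We can now prove the convergence theorem.

**Theorem 4.5** *Under Assumptions 2.1 and 4.1, the sequence $\{x^k\}$ converges strongly to a point $x^*\in S_\sigma$. In particular, $x^*$ is Pareto optimal. It is the unique minimizer of $\Phi\circ G$ on $C$, so it depends neither on $x^0$ nor on the subgradients chosen.*

*Proof* Put $u^k=G(x^k)-\frac2ke$ and $\Phi^*=\inf_{x\in C}\Phi(G(x))$. By Assumption 4.1 and Proposition 4.3, $\Phi^*$ is finite. Let $x\in C$ and, for large $k$, take $z\in X_k$ as in Proposition 4.2. By (3.3) and Proposition 4.3,
$$\Phi_k(u^k)\le\Phi_k\big(G(z)-\tfrac2ke\big)\le\Phi(G(x)).$$
Therefore

$$\limsup_k\Phi_k(u^k)\le\Phi^*. \tag{4.2}$$

Fix an integer $N>\Phi^*$. For large $k\geq N$ we have $\nu_k(u^k)<N$, so $u^k$ passes test $N$ on $X_k$, and thus $u^k\le Ne$. The coordinate $u_0^k$ shows that $\{x^k\}$ is bounded. Each $f_i$ is bounded below on bounded subsets of $C$, so $\{u^k\}$ is bounded too.

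Consequently, every subsequence has a further subsequence along which $x^k\rightharpoonup\bar x\in C$ and $u^k\to\bar u$. Weak lower semicontinuity gives $G(\bar x)\le\bar u$. By Propositions 4.3 and 4.4 and by (4.2),
$$\Phi^*\le\Phi(G(\bar x))\le\Phi(\bar u)\le\Phi^*.$$
Thus $\bar x$ minimizes $\Phi\circ G$, and injectivity yields $G(\bar x)=\bar u$. In particular, $\|x^k\|\to\|\bar x\|$ along this subsequence, which makes its convergence strong.

It remains to show that the minimizer is unique. If $\bar x\ne\hat x$ are both minimizers, then $G(\bar x)=G(\hat x)$ by injectivity. Their midpoint $y$ satisfies $F(y)\le F(\bar x)$ by quasiconvexity, and $\|y\|<\|\bar x\|$. Monotonicity and injectivity give $\Phi(G(y))<\Phi^*$, a contradiction. Hence the whole sequence converges strongly to the unique minimizer, which lies in $S_\sigma$ by Proposition 4.3. □

**Corollary 4.6** *Let Assumption 2.1 hold and run the algorithm with any gauge, for instance $\sigma_j=2^{-j}$. Then $\{x^k\}$ converges strongly to a Pareto optimal point in each of the following cases:*

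(i) *a properly efficient point exists;*

(ii) *a level set is bounded, as in Proposition 2.4(iii);*

(iii) *$H=\mathbb R^n$, the data are semialgebraic, and $S^*\ne\emptyset$.*

*Proof* Combine Theorem 4.5 with Propositions 2.4 and 2.5. □

Under (1.1) we recover the alternative obtained in [7].

**Corollary 4.7** *Suppose that Assumption 2.1 holds and that (1.1) holds for points of $C$. Then either some $X_k$ contains a Pareto optimal point, or $\{x^k\}$ converges strongly to one.*

*Proof* If the countable set $\bigcup_kX_k$ misses $S^*$, then (1.1) gives $z\in C$ with $F(z)\le F(y)$ for all $y$ in this set. By Proposition 4.2, $F(z)\le F(x)$ for every $x\in C$. So $z\in S_\sigma$, and Theorem 4.5 applies. □

**Remark 4.8** Local Lipschitz continuity was used, beyond continuity, only in (4.1). Replacing the step size $k^{-2}$ by $2^{-k}$ and the run length $k^5$ by $k4^k$ covers locally Hölder objectives, with the same proof.

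## 5 Sharpness of the assumption

Theorem 4.5 covers any gauge fixed in advance, and by Proposition 2.5 every Pareto optimal point in $\mathbb R^n$ has some gauge. We now show that fixing the gauge in advance cannot be avoided.

In this section $C=H=\mathbb R^n$. A *method* is a rule that acts as follows on maps $F:\mathbb R^n\to\mathbb R^m$ with convex Lipschitz components. At step $t=1,2,\dots$ it chooses a query point $q^t$, receives the germ of $F$ at $q^t$, and announces a point $x^t$. Its choices depend only on the germs received so far and on a random seed. For each $F$, the points $q^t$ and $x^t$ are assumed to be random variables. A germ determines the values, the subdifferentials and all other local information, and no limit is placed on computation.

The method *succeeds* on $F$ if, almost surely, $\{x^t\}$ is bounded and has a Pareto optimal cluster point. This asks for less than convergence.

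**Theorem 5.1** *Let $n\ge3$ and $m\ge2$, and let $\Sigma$ be a nonempty family of gauges. Call $F$ admissible if $S_\sigma\ne\emptyset$ for some $\sigma\in\Sigma$. The following statements are equivalent:*

(a) *there is a gauge $\tau$ such that every $\sigma\in\Sigma$ satisfies $\tau_j\le\sigma_j$ for all large $j$;*

(b) *for a suitable gauge, the algorithm of Sect. 3 converges to a Pareto optimal point for every admissible $F$ satisfying Assumption 2.1;*

(c) *some method succeeds on every admissible $F$ with convex Lipschitz components.*

The proof combines a resisting oracle [12] with a diagonal argument of the kind used in [9]. We first construct the problems that it needs. Put
$$\pi(r,w)=\sqrt{w^2+r_+^2}-w.$$
This function is convex, nonnegative, nondecreasing in $r$ and nonincreasing in $w$. It vanishes exactly when $r\le0\le w$, and it tends to $0$ as $w\to\infty$ for fixed $r$. Moreover,

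$$\pi(r,w)\ge\frac{r^2}{3j}\qquad(0\le r\le1,\ \ w\le j,\ \ j\ge1). \tag{5.1}$$

For integers $a\ge4$, define
$$\kappa_a(w)=-\frac1{2a}+\frac{(1-w/a)_+}{2a(a+1)},\qquad p_a(x)=\pi\big(\kappa_a(x_3)-x_1,\ x_3\big).$$
We have $\kappa_a\ge-1/(2a)$, with equality exactly for $w\ge a$. Also, $\kappa_a(w)\le-1/(2a+2)$ for $w\ge0$. Each $p_a$ is convex and $4$-Lipschitz and vanishes at the origin, so $0\le p_a(x)\le4\|x\|$.

For $\theta\in\mathbb R$ and $l\ge1$, let $I_l$ be a closed dyadic interval of length $2^{-l}$ containing $\theta$, and put
$$h(z)=\sup_{l\ge1}2^{-l}\operatorname{dist}(z,I_l).$$
The function $h$ is convex, nonnegative and $1$-Lipschitz, and it vanishes only at $\theta$.

Finally, let $A=\{a_1<a_2<\cdots\}\subset\{4,5,\dots\}$ be nonempty, finite or infinite. Take rational weights with $\epsilon_1=1$ and $0<\epsilon_{s+1}\le\epsilon_s/2$. Define $F_A$ by

$$f_1(x)=\max\Big\{h(x_2),\ \sup_s\epsilon_sp_{a_s}(x)\Big\},\qquad f_2(x)=\dots=f_m(x)=x_1. \tag{5.2}$$

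Its components are convex and $4$-Lipschitz.

**Proposition 5.2** *The problems (5.2) have the following properties.*

(i) *If $A$ is finite with largest element $a$, then every Pareto optimal point has $x_3\ge a$, and $S_\sigma\ne\emptyset$ for every gauge $\sigma$.*

(ii) *If $A$ is infinite and a gauge $\sigma$ satisfies $12a_s^3\sigma_{a_s}\le\epsilon_{s+1}$ for all $s$, then $S_\sigma\ne\emptyset$.*

*Proof* Coordinates beyond the third play no role, and we omit them.

(i) For $w\ge0$ we have $f_1(x_1-1,\theta,w)\le\pi(1-x_1,w)$, which tends to $0$ as $w\to\infty$. So every point with $f_1(x)>0$ is dominated. Hence the Pareto optimal points are the minimizers of $x_1$ on
$$\{f_1=0\}=\{x:\ x_2=\theta,\ x_3\ge0,\ x_1\ge\kappa_a(x_3)\}.$$
These are the points with $x_1=-1/(2a)$, $x_2=\theta$ and $x_3\ge a$.

Let $x$ be one of them, write $a=a_s$, and suppose that $y$ $j$-improves $F_A(x)$. Since $f_1\ge0=f_1(x)$, we must have $y_1<-1/(2a)-1/j$. Then $\kappa_a(y_3)-y_1>1/j$ and $y_3<j$. By (5.1),
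$$\sigma_j>f_1(y)\ge\frac{\epsilon_s}{3j^3},$$
which fails for large $j$. Thus $x\in S_\sigma$.

(ii) The point $x=(0,\theta,0)$ has $F_A(x)=0$. Suppose that $y$ $j$-improves this value for some $j\ge a_1$, and choose $s$ with $a_s\le j<a_{s+1}$. As before, $y_1<-1/j$, so $\kappa_{a_{s+1}}(y_3)-y_1>1/(2j)$. By (5.1),
$$\sigma_j>f_1(y)\ge\frac{\epsilon_{s+1}}{12j^3}.$$
On the other hand, $j^3\sigma_j$ is nonincreasing for $j\ge4$, because $(5/4)^3<2$. Hence $12j^3\sigma_j\le12a_s^3\sigma_{a_s}\le\epsilon_{s+1}$, a contradiction. So $x\in S_\sigma$. □

**Proposition 5.3** *For every method there is $\theta$ with the following property. On each problem (5.2) built with this $\theta$, almost surely no query point satisfies $q_2^t=\theta$.*

*Proof* Consider the functions $2^{-l}\operatorname{dist}(x_2,I)$, with $l\geq1$ and $I$ a closed dyadic interval, and the functions $\epsilon p_a$, with $\epsilon>0$ rational. Let $\mathcal M$ be the countable set of maps $(\phi,x_1,\dots,x_1)$ in which $\phi$ is the maximum of finitely many of these functions.

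A real random variable has at most countably many atoms. We can therefore choose $\theta$ so that, outside one null set of seeds, the method never queries the hyperplane $x_2=\theta$ on any problem in $\mathcal M$.

Fix a seed outside this null set and run the method on $F_A$. The first query does not depend on the problem, so it avoids the hyperplane. Suppose that $q^1,\dots,q^t$ avoid it. Then $f_1$ is bounded below by a positive constant on a bounded neighborhood of these points. The terms of the suprema defining $f_1$ tend to zero uniformly on bounded sets, so only finitely many of them matter on that neighborhood. Thus $F_A$ agrees there with some $\tilde F\in\mathcal M$. The method makes the same first $t+1$ queries on $F_A$ and on $\tilde F$, so $q^{t+1}$ also avoids the hyperplane. □

*Proof of Theorem 5.1* If (a) holds, run the algorithm with the gauge $\tau$. Then (b) follows from (2.3) and Theorem 4.5.

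Suppose that (b) holds. For convex objectives, use normalized least-norm subgradients, with a fixed unit vector at minimizers. Resolve all other choices by a fixed rule, and announce the latest outer iterate after each query. The algorithm is then a method, and (c) follows.

Now assume (c). Fix such a method, and take $\theta$ from Proposition 5.3. We define a rational number $\epsilon(B)>0$ for each finite set $B\subset\{4,5,\dots\}$, by induction on its size. Every $F_A$ below will use the weights
$$\epsilon_s=\epsilon(\{a_1,\dots,a_{s-1}\}).$$

Set $\epsilon(\emptyset)=1$. Let $B=\{a_1<\dots<a_s\}$, so that $F_B$ is already defined. By Proposition 5.2(i), $F_B$ is admissible, and almost surely the method announces a point with $x^t_3>a_s-1$. For the run on $F_B$ and for $\epsilon>0$, consider the event

$$\text{there is }t\text{ with }\ x_3^t>a_s-1\ \text{ and }\ 4\epsilon\|q^l\|<h(q^l_2)\ \text{ for all }l\le t. \tag{5.3}$$

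By Proposition 5.3, these events increase to an event of probability one as $\epsilon\downarrow0$. Choose a rational $\epsilon(B)\in(0,\epsilon_s/2]$ for which (5.3) has probability at least $1-2^{-s}$. This completes the induction.

Let $A$ be infinite, and let $B$ consist of its first $s$ elements. Each term of (5.2) that is present in $F_A$ but not in $F_B$ is at most $4\epsilon(B)\|x\|$. On the event (5.3) with $\epsilon=\epsilon(B)$, continuity therefore shows that $F_A=F_B$ near $q^1,\dots,q^t$. The method then announces the same $x^t$ on both problems. So, with probability at least $1-2^{-s}$, its run on $F_A$ contains a point with $x_3^t>a_s-1$. By the Borel–Cantelli lemma,

$$\text{for every infinite }A,\text{ the announced sequence on }F_A\text{ is almost surely unbounded.} \tag{5.4}$$

For each $a\ge4$ there are only finitely many sets $B$ with largest element $a$. Hence there is a gauge $\tau$ such that
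$$12a^3\tau_a\le\epsilon(B)\qquad\text{whenever }\max B=a.$$
Let $\sigma\in\Sigma$, and suppose that $A=\{a\ge4:\sigma_a<\tau_a\}$ is infinite. Then $12a_s^3\sigma_{a_s}\le\epsilon_{s+1}$ for all $s$, so $F_A$ is admissible by Proposition 5.2(ii). The method must succeed on $F_A$, which contradicts (5.4). Thus $A$ is finite, and (a) holds. □

**Corollary 5.4** *For $n\ge3$ and $m\ge2$, no method succeeds on all convex Lipschitz problems with $S^*\ne\emptyset$.*

*Proof* By Proposition 2.4(i), such a method would satisfy (c) for the family of all gauges. This family violates (a), since $\tau/2$ is a gauge whenever $\tau$ is. □

**Remark 5.5** Every countable family $\{\sigma^{(1)},\sigma^{(2)},\dots\}$ satisfies (a), with $\tau_j=2^{-j}\min_{l\le j}\sigma^{(l)}_j$. By Proposition 2.5, one gauge therefore serves any prescribed countable collection of finite-dimensional problems that satisfy Assumption 2.1 and have Pareto optimal points.

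## 6 Final remarks

For locally Lipschitz quasiconvex objectives, one $\sigma$-efficient point is enough for a subgradient method to converge to a Pareto optimal point. For semialgebraic problems in $\mathbb R^n$ this hypothesis reduces to the necessary condition $S^*\ne\emptyset$. For general problems with $n\ge3$ and $m\ge2$, Theorem 5.1 shows that every family of gauges that some method can handle is handled by ours.

These results concern what can be guaranteed, and we make no claim of practical efficiency. The algorithm differs from that of [7], as Example 2 motivates. Only its outer iterates are shown to converge, no rate is given, and the cost of an iteration grows exponentially with $m$. Better inner solvers (see [14]) may shorten the runs, but they would not remove the grid of targets. We do not know whether that grid can be avoided, whether completeness implies Assumption 4.1, or whether Corollary 5.4 holds for $n=2$.
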